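# The Optimal Iteration Bound for Full-Newton Step Infeasible Interior-Point Methods with Prescribed Weights and Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far full-Newton step infeasible interior-point methods for $P_*(\kappa)$-horizontal linear complementarity problems can be accelerated by changing the path they follow. The starting point, the right-hand side perturbations and the centering weights may be chosen separately for each coordinate and iteration. They must be independent of the data, and in one step no perturbation may fall by more than half and no weight may more than double. We require the full-Newton step from each exact target to be positive on every problem. Put $K=1+4\kappa$, and let $n\ge12$, $nK\ge10^6$ and $\epsilon\le1/(nK)$. We prove that the least possible number of main iterations has order
$$nK\sqrt{\min\{n,K\}}\,\log\frac1\epsilon .$$
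Thus the usual infeasible central path is optimal in order for $K\le n$, but not for $K\gg n$, where the optimal exponent of $K$ is one. We also find the exact order when the ratio of the weights is bounded. With high-order centering, these bounds are attained using one matrix factorization per iteration.

**Keywords** Horizontal linear complementarity problem · Infeasible interior-point methods · Full-Newton step · Weighted path · Lower bound

## 1 Introduction

Interior-point methods for $P_*(\kappa)$ linear complementarity problems go back to Kojima et al. [1]. For infeasible interior-point methods (IIPMs), Potra and Sheng [2] obtained an iteration bound of order $(1+\kappa)^2n$ times a logarithm. Roos [3] introduced a full-Newton step IIPM for linear optimization, whose perturbation and barrier parameters are fixed in advance. Kheirfam [4] extended it to the $P_*(\kappa)$-horizontal linear complementarity problem (HLCP), with update parameter $\theta=1/(20n(1+2\kappa)^2)$. Lee and Yun [5] recently proved the same order for a large family of search directions, and report it as the best known for full-Newton step IIPMs.

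High-order IIPMs were developed by Stoer et al. [6] and by Potra and Stoer [7]. The bound in [7] for large infeasible starting points is also at least quadratic in $\kappa$. Ma et al. [8] obtained a square-root dependence on $\kappa$ for a feasible method with a separate initialization. On the negative side, Gu and Roos [9] disproved a conjecture that would have replaced $n$ by $\sqrt n$ in [3]. Their example concerns linear optimization and the usual path.

There is much freedom in the choice of a path. The barrier and infeasibility parameters can be decoupled, as in the surface of centers of Mizuno et al. [10]. The products $x_is_i$ can have different targets, as in the target-following methods of Jansen et al. [11]. One can also enlarge the starting point, or remove the perturbation from different coordinates at different times.

Our aim is to find the best bound that all these choices together can give to the method of [4]. Let $K=1+4\kappa$, and let $\Gamma\in[1,\infty]$ bound the ratio of the largest weight to the smallest. For the data-independent schedules defined in Sect. 2.2, and for $n\ge12$, $nK\ge10^6$ and $\epsilon\le1/(nK)$, the optimal number of main iterations is $\Theta(\Phi\log(1/\epsilon))$, where
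$$\Phi:=\frac{nK^{3/2}}{1+\sqrt{\bar\Gamma}/n},\qquad \bar\Gamma:=\min\{\Gamma,nK\}. \tag{1}$$
Hence starting points, couplings and weights of ratio up to $n^2$ gain only a constant factor over the usual path with the best $\theta$. Larger ratios do help, until the ratio reaches $nK$.

To our knowledge, neither the lower bound nor this effect of the weights was known. The lower bound does not cover adaptive updates, perturbations of the matrices, or embeddings into larger problems. In particular, it does not conflict with [8].

Section 2 defines the class of methods. Section 3 constructs the examples and proves the lower bound. Section 4 gives schedules that attain it, and Sect. 5 contains closing remarks.

## 2 Full-Newton Step Methods with Prescribed Targets

Products, quotients, absolute values and inequalities of vectors are componentwise. The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean norm.

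### 2.1 The $P_*(\kappa)$-HLCP and Its Perturbed Problems

For $Q,R\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, we consider
$$\text{(P)}\qquad Qx+Rs=q,\quad xs=0,\quad (x,s)\ge0.$$
Let $L$ be the null space of $[Q\ R]$. The problem is a $P_*(\kappa)$-HLCP if
$$\sum_{j:\,u_jv_j<0}|u_jv_j|\le K\sum_{j:\,u_jv_j>0}u_jv_j\qquad\text{for all }(u,v)\in L. \tag{2}$$
In [4] it is assumed that some solution satisfies $\|x^*\|\le\rho_p$ and $\|s^*\|\le\rho_d$. After scaling $x$ and $s$, we may take $\rho_p=\rho_d=1$. We denote the resulting class of problems by $\mathcal C(n,\kappa)$.

A *target* is a tuple $T=(\gamma,p,r,w)$ with $\gamma\ge0$ and positive vectors $p,r,w\in\mathbb R^n$. It defines the system
$$Qx+Rs=\gamma q+Qp+Rr,\qquad xs=w,\qquad (x,s)>0. \tag{3}$$
The first equation says that $(x,s)\in(\bar x,\bar s)+L$, where
$$\bar x:=\gamma x^*+p,\qquad \bar s:=\gamma s^*+r .$$
Since $(\bar x,\bar s)>0$, system (3) has a unique solution [1], which we call the *center* of $T$. The method of [4] uses the targets
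$$(1-\nu,\ \nu e,\ \nu e,\ \nu e),\qquad \nu=(1-\theta)^k. \tag{4}$$

We measure the perturbation of coordinate $j$ by
$$h_j:=\max\{p_j,r_j\}/\gamma\in(0,\infty].$$
If $h\le\epsilon e$, then $(x,s)/\gamma$ satisfies the linear equation of (P) after each entry is changed by at most $\epsilon$.

### 2.2 Schedules and the Feasibility Step

A *schedule* of accuracy $\epsilon$ and spread at most $\Gamma$ is a sequence of targets $T^0,\dots,T^N$ with the following properties:

- $h^0\ge e$ and $h^N\le\epsilon e$;
- $\max_jw^k_j\le\Gamma\min_jw^k_j$ for every $k$;
- consecutive targets $T,T^+$ satisfy
$$(\gamma^+,p^+,r^+)\ge\tfrac12(\gamma,p,r),\qquad w^+\le2w. \tag{5}$$

A schedule may depend on $n,\kappa,\Gamma$ and $\epsilon$, but not on $Q,R,q$. No monotonicity is assumed. Every positive starting point is allowed, by taking $T^0=(0,x^0,s^0,x^0s^0)$.

Let $(x,s)>0$ satisfy the linear equation of $T$. The *feasibility step* towards $T^+$ is the solution of
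$$\begin{aligned}Q\Delta x+R\Delta s&=(\gamma^+-\gamma)q+Q(p^+-p)+R(r^+-r),\\ s\Delta x+x\Delta s&=w^+-xs.\end{aligned} \tag{6}$$
This system is nonsingular by (2). For the targets (4), it is system (13) of [4].

We call a schedule *safe* if, for every problem in $\mathcal C(n,\kappa)$ and every $k<N$, the full step (6) from the center of $T^k$ gives a positive point. Any analysis that proves positivity of the step throughout a neighborhood of the center, such as that of [4], proves safety.

### 2.3 The Proximity Measure and the Generic Algorithm

For $w>0$ and $\mu=\min_jw_j$, put
$$\|u\|_w:=\big\|\sqrt{w/\mu}\;u\big\|,\qquad \sigma(x,s;w):=\|xs/w-e\|_w .$$
For $w=\mu e$, this is the proximity measure used in [4]. For pairs we write $\|(u,v)\|_w^2=\|u\|_w^2+\|v\|_w^2$. Note that $\|u\|_\infty\le\|u\|_w$ and $\|uv\|_w\le\|u\|_w\|v\|_w$.

> **Algorithm 1: A full-Newton step IIPM with prescribed targets**
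>
> **Input:** a schedule with $\gamma^0=0$ and $w^0=p^0r^0$; a threshold $\tau$.
>
> Set $(x,s):=(p^0,r^0)$. For $k=0,\dots,N-1$:
>
> 1. *Feasibility step:* add to $(x,s)$ the solution of (6) for $T^k,T^{k+1}$.
> 2. *Centering:* keeping $Qx+Rs$ fixed, move to a positive point with $\sigma(x,s;w^{k+1})\le\tau$.

The lower bound counts only the $N$ main iterations and charges nothing for centering.

## 3 Analysis of an Arbitrary Schedule

Throughout this section, $n\ge12$, $nK\ge10^6$, and the schedule is safe.

### 3.1 A Family of $P_*(\kappa)$-Pairs

Our examples use the factor $K$ in (2) twice: first to make one coordinate large, and then to amplify its motion. The following subspace allows both without increasing $K$.

Let $g\ge6$, $0<\vartheta\le1/K$ and $\beta:=\max\{1,K/2\}$. Take nodes
$$t_1=1+\vartheta,\quad t_2=1,\quad t_3\in[-\tfrac12,0),\quad t_4=-1,\quad t_5=-2 .$$
Let $\varphi$ be the continuous function with $\varphi(t)=t$ for $t\le1$, slope $K$ on $[1,1+\vartheta]$, and slope $1$ afterwards. Define $\mathcal L$ as the set of $(X,S)\in\mathbb R^{2g}$ such that
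$$\sum_{j=1}^5X_j=0,\qquad \sum_{j=1}^5\varphi(t_j)X_j=0,\qquad X_5=\beta\sum_{j=6}^gX_j, \tag{7}$$
and, for some $a,b,c\in\mathbb R$,
$$S_j=a+bt_j\ \ (j\le4),\qquad S_5=a+bt_5-c,\qquad S_j=c\ \ (j\ge6). \tag{8}$$

**Lemma 3.1** *The subspace $\mathcal L$ has dimension $g$ and satisfies* (2).

*Proof* The dimension is $(g-3)+3=g$. Let $(X,S)\in\mathcal L$. If $b\ne0$, put $t_0=-a/b$ and
$$\ell_j=\frac{\varphi(t_j)-\varphi(t_0)}{t_j-t_0}\qquad(j\le5),$$
with $\ell_j=1$ if $t_j=t_0$. If $b=0$, put $\ell_j=1$ for $j\le5$. In both cases (7) gives $\sum_{j\le5}\ell_jX_j(a+bt_j)=0$, that is,
$$\sum_{j\le5}\ell_jX_jS_j+\beta\ell_5\sum_{j\ge6}X_jS_j=0 .$$
Each $\ell_j$ lies in $[1,K]$. Moreover, $\ell_5\le1+(K-1)\vartheta/3\le2$, so $\beta\ell_5\in[1,K]$. Thus a combination of the products $X_jS_j$ with coefficients in $[1,K]$ vanishes, which implies (2). □

Condition (2) is preserved by the scalings $(X_j,S_j)\mapsto(\lambda_jX_j,S_j/\lambda_j)$ with $\lambda_j\ne0$. We use them to fit $\mathcal L$ to a given target, one coordinate at a time.

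**Lemma 3.2** *Let $w,\bar x,\bar s>0$ and $\tilde X,\tilde S\ne0$ be scalars, and put $\pi=\bar x\bar s$. Suppose that $\xi>0$ solves*
$$(\xi-\pi)(w-\xi)=\xi\tilde X\tilde S. \tag{9}$$
*Put $x=\xi/\bar s$, $s=w/x$ and $\lambda=(x-\bar x)/\tilde X$. Then*
$$x=\bar x+\lambda\tilde X,\quad s=\bar s+\frac{\tilde S}{\lambda},\quad \frac x\lambda=\frac{w-\xi}{\tilde S},\quad G:=\frac{x}{s\lambda^2}=\frac{(\xi-w)^2}{w\tilde S^2}.$$
*Moreover:*

(i) *If $\tilde X\tilde S=(\sqrt w-\sqrt\pi)^2$, then $\xi=\sqrt{w\pi}$ solves* (9) *and gives $G=\tilde X/\tilde S$.*

(ii) *If $\tilde X\tilde S<0$, then* (9) *has a root $\xi>\max\{w,\pi\}$. It satisfies $\xi-w\ge|\tilde X\tilde S|$ and $G\ge\tilde X^2/w$.*

(iii) *If $\tilde X\tilde S<0$, then* (9) *also has a root $0<\xi<\min\{w,\pi\}$. It satisfies $G\le w/\tilde S^2$.*

*Proof* We have $(x-\bar x)(s-\bar s)=(\xi-\pi)(w-\xi)/\xi=\tilde X\tilde S$. This gives the identities, and (i) follows by substitution.

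The function $(\xi-\pi)(w-\xi)/\xi$ vanishes at $w$ and $\pi$, and tends to $-\infty$ at $0$ and at $\infty$. Hence both roots exist. For the larger one, $(\xi-w)(1-\pi/\xi)=|\tilde X\tilde S|$. For the smaller one, $|\xi-w|\le w$. The bounds follow. □

### 3.2 Two Test Problems

Fix consecutive targets $T,T^+$, and put
$$h_*:=\frac1{32\sqrt n},\qquad I:=\{j:h_j\le h_*\},\qquad g:=|I| .$$
In this subsection and the next we assume $g\ge n/2$. Then $g\ge6$ and $g-5\ge n/12$. For $j\in I$, define
$$\alpha_j:=\frac{p_j^+}{p_j}-\frac{\gamma^+}\gamma,\qquad \alpha_j':=\frac{r_j^+}{r_j}-\frac{\gamma^+}\gamma,\qquad \eta_j:=\max\{|\alpha_j|,|\alpha_j'|\}.$$
The number $\eta_j$ controls the progress made in coordinate $j$. To bound it, we build two problems on which all other changes of the target have identical effects.

For $j\in I$, choose $f_j\in\{2,32\}$ such that $\pi_j:=f_jp_jr_j\notin(w_j/4,4w_j)$. Then
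$$E_j:=(\sqrt{w_j}-\sqrt{\pi_j})^2\ge w_j/4 .$$
Fix an index of $I$. Renumber so that $I=\{1,\dots,g\}$, the fixed index is $1$, and $E_2\le\dots\le E_g$. Put
$$W:=\sum_{j=6}^gE_j,\qquad \omega:=\frac{4W}{g-5},\qquad M:=\frac{\beta W}{20},\qquad y:=\frac\omega M .$$
Then
$$w_j\le4E_j\le\omega\quad(2\le j\le5),\qquad y\le\frac{160}{K(g-5)}\le\frac{1920}{nK}\le\frac1{400}. \tag{10}$$

Next, define
$$\frac1\rho:=\min\Big\{M+\frac{M^2}{w_1},\ \frac{M^2}\omega\Big\},\qquad \vartheta:=\frac1{13}\sqrt{\frac{\omega\rho}K},\qquad t_3:=-\sqrt{\frac{E_3}\omega}.$$
We have $t_3\in[-\frac12,0)$ and $\omega/M^2\le\rho\le1/M$. Therefore
$$\frac y{13}\le K\vartheta\le\frac{\sqrt{Ky}}{13}\le1,\qquad y^2\le\frac{K\vartheta}{30}. \tag{11}$$

Let $\mathcal L$ be the subspace of Lemma 3.1 for these parameters. We select a vector $(\tilde X,\tilde S)\in\mathcal L$. Take
$$\tilde X_1=\tilde X_2=-M,\qquad \tilde X_3=\omega t_3 .$$
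The first two equations of (7) then give
$$\tilde X_5=-(4+K\vartheta)M+(1+t_3)\tilde X_3\in[-6M,-4M],\qquad \tilde X_4=2M-\tilde X_3-\tilde X_5>0 .$$
In (8), take $a=0$, $b=1$ and $c=\beta W/\tilde X_5\le-10/3$. Finally, put $\tilde X_j=E_j/c$ for $j\ge6$, so that the last equation of (7) holds.

We have $\tilde S_5=-2-c>1$. Thus $\tilde X_j\tilde S_j<0$ for $j=1,2,4,5$, and $\tilde X_j\tilde S_j=E_j$ for the remaining indices in $I$.

We now define problems A and B. In both, let
$$(x_j^*,s_j^*)=\big(0,(f_j-1)r_j/\gamma\big)\quad(2\le j\le g),\qquad (x_j^*,s_j^*)=(0,0)\quad(j>g).$$
For the first coordinate, let
$$(x_1^*,s_1^*)=\big((f_1-1)p_1/\gamma,\,0\big)\ \text{in A},\qquad (x_1^*,s_1^*)=\big(0,\,(f_1-1)r_1/\gamma\big)\ \text{in B}.$$
In both problems $\bar x_j\bar s_j=\pi_j$ for $j\in I$, and $\|(x^*,s^*)\|\le31h_*\sqrt n<1$.

Apply Lemma 3.2 to each $j\in I$, using (ii) for $j=1,2$, (iii) for $j=4,5$, and (i) otherwise. Let $L$ consist of the pairs $(u,v)$ with
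$$(u_j,v_j)=(\lambda_jX_j,S_j/\lambda_j)\quad(j\le g)\quad\text{for some }(X,S)\in\mathcal L,\qquad u_j=0\quad(j>g).$$
This subspace has dimension $n$ and satisfies (2). Choose $Q,R$ so that $[Q\ R]$ has null space $L$, and put $q=Qx^*+Rs^*$.

Both problems belong to $\mathcal C(n,\kappa)$. The points $(x_j,s_j)$ of Lemma 3.2, together with $(p_j,w_j/p_j)$ for $j>g$, form the center of $T$. The numbers $\xi_j$ and $G_j$ are the same in both problems, and
$$G_2\ge M^2/\omega,\qquad G_3=\omega,\qquad G_4\le\omega,\qquad G_5\le\omega. \tag{12}$$

### 3.3 Effect of the Feasibility Step

We first show that a change in coordinate $1$ is transmitted to coordinate $3$.

**Lemma 3.3** *Let $(X,S)\in\mathcal L$ satisfy $X_j=-G_jS_j$ for $2\le j\le g$. Then*
$$|S_1|\le16\rho|X_1|,\qquad |S_3|\ge\frac1{520}\sqrt{\frac{K\rho}\omega}\,|X_1| .$$

*Proof* Write $S$ as in (8), and put $d_j=1-t_j$. For $j=3,4,5$ we have
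$$X_j=-H_j(S_2-bd_j),$$
where $H_3=G_3$, $H_4=G_4$ and $H_5^{-1}=G_5^{-1}+(\beta\sum_{j\ge6}G_j)^{-1}$.

Put $A_m=\sum_{j=3}^5H_jd_j^m$ and $H=G_2+A_0$. By (12),
$$A_0\le3\omega,\qquad A_1\le6.5\,\omega,\qquad \omega\le A_2\le16\omega,\qquad H\ge\omega/y^2 .$$
The first two equations of (7) become
$$HS_2=X_1+bA_1,\qquad K\vartheta X_1=bA_2-S_2A_1 .$$
Eliminating $S_2$ gives
$$b\,(A_2-A_1^2/H)=X_1(K\vartheta+A_1/H).$$
Here $A_1^2/H\le A_0A_2/H\le3y^2A_2$, and $A_1/H\le6.5y^2\le K\vartheta/4$ by (11).

If $X_1=0$, then $b=S_2=0$ and the claim holds. Otherwise we normalize $X_1=1$ and obtain
$$\frac{K\vartheta}{16\omega}\le b\le\frac{2K\vartheta}\omega .$$
Since $1/H\le K\vartheta/(30\omega)\le16b/30$ and $A_1/H<0.001$, we have $0<S_2\le0.55\,b$. As $d_3\ge1$,
$$|S_3|=bd_3-S_2\ge0.45\,b\ge\frac{K\vartheta}{40\omega}=\frac1{520}\sqrt{\frac{K\rho}\omega}.$$
Finally, $S_2\le(1+13K\vartheta)/H\le14\omega/M^2\le14\rho$ and $\vartheta b\le2K\vartheta^2/\omega\le2\rho$. Hence $0<S_1=S_2+\vartheta b\le16\rho$. □

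**Lemma 3.4** *We have $\eta_1\le10^5\sqrt{\rho\omega/K}$.*

*Proof* We may assume $\eta_1=|\alpha_1'|$. Otherwise we interchange the roles of $(x_1,p_1)$ and $(s_1,r_1)$ in the construction, which affects neither (2) nor the bound on $\|(x^*,s^*)\|$.

Let $\Delta\bar x,\Delta\bar s$ be the changes of $\bar x,\bar s$ from $T$ to $T^+$. In either problem, the step (6) from the center satisfies
$$(\Delta x_j-\Delta\bar x_j,\ \Delta s_j-\Delta\bar s_j)=(\lambda_jX_j,\ S_j/\lambda_j)\qquad(j\le g)$$
for some $(X,S)\in\mathcal L$, and
$$s_j\lambda_jX_j+\frac{x_j}{\lambda_j}S_j=w_j^+-w_j-(s_j\Delta\bar x_j+x_j\Delta\bar s_j). \tag{13}$$
By Lemma 3.2, the coefficient $x_j/\lambda_j$ is the same in A and B. So is $s_j\lambda_j$, because the product of the two coefficients is $w_j$. The right-hand sides agree for $j\ge2$.

For $j=1$, we have
$$s_1\Delta\bar x_1+x_1\Delta\bar s_1=\frac{w_1\pi_1}{\xi_1}\frac{\Delta\bar x_1}{\bar x_1}+\xi_1\frac{\Delta\bar s_1}{\bar s_1}.$$
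After subtracting $\gamma^+/\gamma-1$, the two relative changes are $(\alpha_1/f_1,\alpha_1')$ in A and $(\alpha_1,\alpha_1'/f_1)$ in B. The choice of $f_1$ and the inequality $\xi_1>\max\{w_1,\pi_1\}$ give $w_1\pi_1\le\xi_1^2/4$. So the right-hand sides of (13) differ by
$$\Big(1-\frac1{f_1}\Big)\Big|\xi_1\alpha_1'-\frac{w_1\pi_1}{\xi_1}\alpha_1\Big|\ge\frac38\,\xi_1\eta_1 .$$

From now on, let $(X,S)$ be the difference of the two vectors of $\mathcal L$. It satisfies the hypothesis of Lemma 3.3. With $\chi:=|x_1/\lambda_1|=(\xi_1-w_1)/(1+\vartheta)$, we get
$$\frac38\,\xi_1\eta_1\le\Big(\frac{w_1}\chi+16\rho\chi\Big)|X_1| .$$
Lemma 3.2(ii) gives $M\le\chi\le\xi_1$ and $\xi_1\ge w_1+M$. Hence $\xi_1\chi/w_1\ge M+M^2/w_1\ge1/\rho$, and the factor in parentheses is at most $17\rho\xi_1$. Therefore
$$|X_1|\ge\frac{\eta_1}{46\rho}. \tag{14}$$

By safety, $\Delta x_3/x_3$ and $\Delta s_3/s_3$ exceed $-1$ in both problems. By (5) and (6), their sum is at most $1$. Thus $\Delta s_3/s_3\in(-1,2)$ in both problems. Its two values differ by
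$$\frac{|S_3|}{|\lambda_3|s_3}=|S_3|\sqrt{G_3/w_3}\ge|S_3|,$$
so $|S_3|<3$. Lemma 3.3 and (14) now give $\eta_1\le3\cdot46\cdot520\sqrt{\rho\omega/K}$, which proves the lemma. □

The index called $1$ was arbitrary in $I$, so we can add these estimates.

**Lemma 3.5** *If $|I|\ge n/2$ and the spread is at most $\Gamma$, then $\sum_{i\in I}\eta_i\le4\cdot10^8\,n/\Phi$.*

*Proof* Put $E=\sum_{j\in I}E_j$, and let $i_0$ maximize $E_i$. For each $i$, use the parameters of Sect. 3.2 with $i$ as the fixed index. They satisfy
$$\rho\le\min\Big\{\frac1M,\ \frac{\max\{w_i,\omega\}}{M^2}\Big\}.$$

If $i\ne i_0$, then $E/2\le E-E_i\le W+\omega\le5W$, so $M\ge KE/400$. By (10),
$$\sqrt{\rho\omega}\le\frac{4E_i+\omega}M\le\frac{1600E_i}{KE}+\frac{1920}{nK}.$$
The sum of these bounds is at most $3520/K$.

For $i=i_0$, the spread condition and (10) give $w_i\le\Gamma\omega$. Thus
$$\sqrt{\rho\omega}\le\min\{\sqrt y,\ \sqrt\Gamma\,y\}\le\frac{1920\sqrt{\bar\Gamma}}{nK}.$$
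The result follows from Lemma 3.4 and (1). □

### 3.4 Lower Iteration Bound

It remains to exclude large jumps of $h$.

**Lemma 3.6** *Every step satisfies $h_j^+\ge\min\{h_j,1\}/12$ for all $j$. If $h_j\le h_*$, then $\log(h_j/h_j^+)\le10\eta_j$.*

*Proof* Let $Q$ be the identity, $R=0$, $s^*=0$, and let $q=x^*$ be the $j$th unit vector. Then $x_j=\gamma+p_j$. As in Lemma 3.4, safety gives $\Delta x_j/x_j<2$, and hence $\gamma^+<3(\gamma+p_j)$. By (5),
$$h_j^+\ge\frac{\max\{p_j,r_j\}}{6(\gamma+\max\{p_j,r_j\})}\ge\frac{\min\{h_j,1\}}{12}.$$

Now let $h_j\le h_*$. If $\eta_j\ge1/4$, then $\log(h_j/h_j^+)\le\log12\le10\eta_j$. Otherwise, $\gamma^+\ge\gamma/2$ gives $h_j^+\ge(1-2\eta_j)h_j$, and $-\log(1-2\eta_j)\le4\eta_j$. □

**Theorem 3.1** *Let $n\ge12$ and $nK\ge10^6$. Every safe schedule of accuracy $\epsilon$ and spread at most $\Gamma$ satisfies*
$$N\ge10^{-10}\,\Phi\,\log\frac1{384\sqrt n\,\epsilon}.$$

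*Proof* We may assume $\epsilon<h_*/12$. Let $k_j$ be the least index such that $h_j^k\le h_*$ for all $k\ge k_j$. Then $k_j\ge1$, and Lemma 3.6 gives $h_j^{k_j}\ge h_*/12$.

Let $k_*$ be the $\lceil n/2\rceil$th smallest of the $k_j$. For $k\ge k_*$, at least $n/2$ coordinates satisfy $h_j^k\le h_*$, so Lemma 3.5 applies. Also, at least $n/2$ coordinates have $k_j\ge k_*$. Summing Lemma 3.6 over these coordinates and their remaining steps, we obtain
$$\frac n2\log\frac{h_*}{12\epsilon}\le\sum_{j:\,k_j\ge k_*}\ \sum_{k=k_j}^{N-1}\log\frac{h_j^k}{h_j^{k+1}}\le4\cdot10^9\,\frac{nN}\Phi .$$
This proves the theorem. □

*Remark 3.1* At a center, the second right-hand side in (6) is $w^+-w$. We used only that this vector is independent of the problem and at most $w$. The theorem therefore holds for all search directions with these two properties, including those of [3] and [5].

## 4 Schedules That Attain the Bound

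In this section $n\ge2$, and we need only $0\le x^*,s^*\le e$.

### 4.1 Upper Bounds for the Iterates

The first estimate below is a form of the standard bound on infeasible iterates; see [4, Lemma 4.6] and [5, Lemma 4.4]. In the second, the term belonging to coordinate $i$ is not multiplied by $K$. This is why one heavy weight helps.

**Lemma 4.1** *Let $(x,s)$ and $(\bar x,\bar s)$ be positive, with difference in $L$. Put $m=x\bar s+s\bar x$ and $c=xs+\bar x\bar s$. Then*
$$e^Tm\le K\,e^Tc,\qquad m_i\le c_i+K\sum_{j\ne i}c_j\quad\text{for every }i .$$

*Proof* We have $(x-\bar x)(s-\bar s)=c-m\le c$. By (2), $e^T(c-m)\ge-(K-1)e^Tc$. If $m_i>c_i$, then (2) also gives $m_i-c_i\le K\sum_{j\ne i}c_j$. □

### 4.2 The Centering Step

Put $\delta:=1/(320\sqrt K)$. For consecutive targets, let $\bar x(t)=\bar x+t\Delta\bar x$ and $\bar s(t)=\bar s+t\Delta\bar s$. We call the step *small* for a given problem if:

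(S1) $\|w^+/w-e\|_w\le\delta$;

(S2) for all $t\in[-8,8]$, we have $(\bar x(t),\bar s(t))>0$, and every positive $(x,s)\in(\bar x(t),\bar s(t))+L$ with $xs\le2w$ satisfies
$$\big\|(s|\Delta\bar x|+x|\Delta\bar s|)/w\big\|_w\le\delta .$$

For centering we use Taylor corrections, as in [6, 7]. Let $(\Delta_1x,\Delta_1s)$ solve (6). For $j\ge2$, solve
$$Q\Delta_jx+R\Delta_js=0,\qquad s\Delta_jx+x\Delta_js=-\sum_{i=1}^{j-1}\Delta_ix\,\Delta_{j-i}s. \tag{15}$$
These systems have the same matrix as (6).

Analyticity of infeasible paths was studied in [12]. To get an explicit radius, we use the following form of Rouché's theorem [13, Sect. 2]. Let $D\subset\mathbb C^{2n}$ be bounded and open. Let $F_t:\mathbb C^{2n}\to\mathbb C^{2n}$ be polynomial maps that depend continuously on $t$ in a disc and have no zero on $\partial D$. Then the number of zeros in $D$, counted with multiplicity, is finite and independent of $t$. Multiplicities are positive, and equal one exactly when the Jacobian is nonsingular.

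**Lemma 4.2** *Let the step be small, and let $(x,s)>0$ satisfy the linear equation of $T$ and $\sigma(x,s;w)\le\delta$. For every $m\ge1$, the point*
$$(x^{[m]},s^{[m]}):=(x,s)+\sum_{j=1}^m(\Delta_jx,\Delta_js)$$
*is positive and satisfies the linear equation of $T^+$. If $2^m\ge40\sqrt K$, then $\sigma(x^{[m]},s^{[m]};w^+)\le\delta$.*

*Proof* Put $\mu=\min_jw_j$ and $w(t)=xs+t(w^+-xs)$. For complex $t$ with $|t|\le8$, consider the system
$$Q(u-\bar x(t))+R(v-\bar s(t))=0,\qquad uv=w(t). \tag{16}$$
Single and double primes denote real and imaginary parts. Let $D$ be defined by
$$|u''|<u',\qquad |v''|<v',\qquad w/2<u'v'<2w,\qquad e^T(u'+v')<B .$$
By Lemma 4.1 and (S2), we can choose $B$ larger than $e^T(u'+v')$ for all positive $(u',v')\in(\bar x(t'),\bar s(t'))+L$ with $u'v'\le2w$ and $|t'|\le8$.

Let $(u,v)\in\overline D$ solve (16), and put $d=\sqrt{v'/u'}$. Define
$$(d_x,d_s)=(du'',\ v''/d),\qquad (a_x,a_s)=t''(d\Delta\bar x,\ \Delta\bar s/d).$$
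We have $d_x+d_s=t''(w^+-xs)/\sqrt{u'v'}$. Conditions (S1) and (S2) give
$$\|d_x+d_s\|\le2\sqrt{2\mu}\,\delta|t''|,\qquad \big\||a_x|+|a_s|\big\|\le\sqrt{2\mu}\,\delta|t''| .$$
The pair $(z_x,z_s)=(d_x-a_x,d_s-a_s)$ has the same componentwise products as a vector of $L$. By (2), $z_x^Tz_s\ge-\kappa\|z_x+z_s\|^2$, so $\|(z_x,z_s)\|\le\sqrt K\|z_x+z_s\|$. Therefore
$$\|(d_x,d_s)\|\le4\sqrt{2K\mu}\,\delta|t''|\le\sqrt{2\mu}/10. \tag{17}$$
It follows that
$$\|(u''/u',\,v''/v')\|_w\le\tfrac15,\qquad |u''v''|\le w/100. \tag{18}$$
Since $u'v'=\operatorname{Re}w(t)+u''v''$ and $|w(t)-w|\le17\delta w$, we get $0.9w<u'v'<1.1w$. Thus (16)'s solutions avoid $\partial D$.

For $t=0$, (17) shows that every solution in $D$ is real. Hence $(x,s)$ is the only one, and its Jacobian is nonsingular. By Rouché's theorem, (16) has exactly one solution $(u(t),v(t))\in D$ for each $|t|\le8$, and this solution is simple. By the implicit function theorem it is holomorphic in $t$. Its Taylor coefficients are those defined by (6) and (15).

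Let $\psi(t)=(\log(u(t)/x),\log(v(t)/s))=\sum_{j\ge1}\psi_jt^j$. By (18), $\|\operatorname{Im}\psi\|_w\le1/5$. Taking Fourier coefficients of $\operatorname{Im}\psi$ on $|t|=8$ gives $\|\psi_j\|_w\le\frac25\,8^{-j}$. For $|t|\le4$, we therefore have $\|\psi(t)\|_w\le2/5$ and
$$\|(u(t)/x-e,\ v(t)/s-e)\|_w\le\exp(2/5)-1<\tfrac12 .$$
Cauchy's estimate yields
$$\|(\Delta_jx/x,\ \Delta_js/s)\|_w\le\tfrac12\,4^{-j}.$$
This proves positivity. The linear equation follows from (6) and (15).

Finally, $x^{[m]}s^{[m]}-w^+$ is the sum of $\Delta_ix\,\Delta_js$ over $1\le i,j\le m$ with $i+j>m$. Since $xs\le(1+\delta)w$ and $w^+\ge(1-\delta)w$,
$$\sigma(x^{[m]},s^{[m]};w^+)\le\frac{1+\delta}{4(1-\delta)}\sum_{l>m}(l-1)4^{-l}\le\frac{2^{-m}}8 .$$
This is at most $\delta$ when $2^m\ge40\sqrt K$. □

Taking $m=1$, we see that a schedule is safe if its steps are small for all problems in $\mathcal C(n,\kappa)$.

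### 4.3 Fixing the Weights and $\theta$

**Schedule I** consists of the targets (4), with $\theta=\delta/(12nK)$. It stops when $\nu\le\epsilon/2$.

**Schedule II** removes the perturbation from one coordinate at a time. Put
$$\Lambda=\frac{12nK}\delta,\qquad \theta=\frac{\delta\sqrt{\bar\Gamma}}{24nK}.$$
Start from $(0,\Lambda e,\Lambda e,\Lambda^2e)$ and proceed as follows.

1. In one step, change $\gamma$ from $0$ to $1$.
2. For $i=1,\dots,n$:
   - (a) raise $w_i$ to $\bar\Gamma\Lambda^2$;
   - (b) lower $p_i=r_i$ to $\epsilon$;
   - (c) lower $w_i$ back to $\Lambda^2$.
3. Lower all weights together to $\epsilon$.

In stages 2 and 3, each step multiplies the moving quantities by $1\pm\theta$. The last step of each movement is shortened if necessary.

**Lemma 4.3** *All steps of both schedules are small.*

*Proof* Let $(x,s)$ be a point as in (S2), and put $m=x\bar s(t)+s\bar x(t)$.

*Schedule I.* Condition (S1) holds since $\theta\sqrt n\le\delta$. Put $\nu(t)=\nu(1-\theta t)\in[\nu/2,3\nu/2]$. Both $\bar x_j(t)$ and $\bar s_j(t)$ lie between $\nu(t)$ and $1$, and one of them equals $\nu(t)$. Hence
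$$\bar x(t)\bar s(t)\le4w,\qquad |\Delta\bar x|\le2\theta\bar x(t),\qquad |\Delta\bar s|\le2\theta\bar s(t).$$
By Lemma 4.1, the norm in (S2) is at most $2\theta e^Tm/\nu\le12\theta nK=\delta$.

*Schedule II, stage 1.* Condition (S1) is trivial. The entries of $\bar x(t)$ and $\bar s(t)$ lie in $[\Lambda/2,2\Lambda]$. The norm in (S2) is at most $2e^Tm/\Lambda^3\le12nK/\Lambda=\delta$.

*Stages 2(a), 2(c) and 3.* Here $\Delta\bar x=\Delta\bar s=0$, so (S2) holds. The norm in (S1) is at most $\theta\max\{\sqrt{\bar\Gamma},\sqrt n\}\le\delta$, because $\bar\Gamma\le nK$.

*Stage 2(b).* Again (S1) is trivial, and $\bar x(t)$, $\bar s(t)$ are positive with $\bar x(t)\bar s(t)\le4w$. The second estimate of Lemma 4.1 gives
$$m_i\le6(\bar\Gamma+nK)\Lambda^2\le12nK\Lambda^2 .$$
Only coordinate $i$ moves, so the norm in (S2) is at most $2\theta m_i/(\Lambda^2\sqrt{\bar\Gamma})\le\delta$. □

### 4.4 Iteration Bound

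**Theorem 4.1** *Let $n\ge2$, $0<\epsilon\le1/2$ and $\Gamma\in[1,\infty]$. There is a safe schedule of accuracy $\epsilon$ and spread at most $\Gamma$, with $\gamma^N\ge1/2$, $w^N\le\epsilon e$ and*
$$N=O\Big(\Phi\log\frac{nK}\epsilon\Big).$$
*Algorithm 1 with $\tau=\delta$ can follow it using one factorization and $O(1+\log K)$ backsolves per main iteration.*

*Proof* Schedule I has spread $1$ and $O(nK^{3/2}\log(1/\epsilon))$ steps. Schedule II has spread $\bar\Gamma$ and
$$O\Big(\frac n\theta\log\frac{nK}\epsilon\Big)=O\Big(\frac{n^2K^{3/2}}{\sqrt{\bar\Gamma}}\log\frac{nK}\epsilon\Big)$$
steps. Both satisfy (5). Use the first if $\bar\Gamma\le n^2$ and the second otherwise, and apply Lemmas 4.2 and 4.3. □

Combining this with Theorem 3.1 gives the main result.

**Theorem 4.2** *Let $n\ge12$, $nK\ge10^6$ and $0<\epsilon\le1/(nK)$. The least length of a safe schedule of accuracy $\epsilon$ and spread at most $\Gamma$ is*
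$$\Theta\left(\frac{nK^{3/2}}{1+\sqrt{\min\{\Gamma,nK\}}/n}\,\log\frac1\epsilon\right),$$
*with absolute constants. With unrestricted spread, it is*
$$\Theta\Big(nK\sqrt{\min\{n,K\}}\,\log\frac1\epsilon\Big).$$

*Proof* The assumptions give $\log(nK/\epsilon)\le2\log(1/\epsilon)$ and
$$\log\frac1{384\sqrt n\,\epsilon}\ge\frac12\log\frac1\epsilon-\log384\ge\frac1{15}\log\frac1\epsilon .$$
Apply Theorems 3.1 and 4.1. □

## 5 Conclusions

For safe schedules of right-hand side perturbations and weights that satisfy (5), and in the range of Theorem 4.2, the coefficient $nK^2$ of [4] can be reduced to $nK\sqrt{\min\{n,K\}}$ and no further. With equal weights the limit is $nK^{3/2}$, whatever the starting point or the coupling of the parameters. Linear dependence on $n$ cannot be avoided even for $\kappa=0$ and under the Euclidean bound on the solution assumed in [4].

We have not optimized the constants. Our upper bound uses the corrections (15); we have not shown that a bounded number of ordinary centering steps would suffice for the same schedules.
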